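\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\kb}{\bar\kappa}
\newcommand{\Hh}{\widehat H}
\newcommand{\um}{\underline m}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,d}

\title{The Worst-Case Critical Horizon in Pairs Trading\\ with Nonlinear Mean Reversion}
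\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal consumption and investment with utility $-x^{-\gamma}$,
$\gamma>0$, and interest rate $r\ge0$. The spread has constant volatility,
and its rate of mean reversion is an arbitrary Borel function of its
current value with range in $[\kappa,\kb]$, $0<\kappa<\kb$. We compute the
exact lower bound, over all such rates, for the time at which expected
optimal wealth becomes infinite. If $\kb\le(3+2\gamma)\kappa$, the bound is
the critical horizon found by Kozhevnikov for the Ornstein--Uhlenbeck spread
with rate $\kappa$. For every wider band, the bound is finite exactly when
$r^2>\kappa\kb-(\kb-\kappa)^2/(4+4\gamma)$, and it is then strictly smaller
than that horizon. Thus faster mean reversion can make expected wealth
infinite even at zero interest. A Baire-generic smooth rate attains the
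bound and has unbounded optimal wealth. We also decide whether expected
wealth and consumption are finite for all rates at the critical time itself.
For terminal utility $x^q$, $0<q<1$, and $r=0$, the value is finite for all
rates and horizons exactly when
$1-q\ge(\kb-\kappa)^2/(\kb+\kappa)^2$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

We study a pairs trader with utility $U(x)=-x^{-\gamma}$, $\gamma>0$, whose
spread $S$ has drift $-k(S)S$. The rate $k$ is a Borel function with values
in a band $[\kappa,\kb]$. We ask how early the expected optimal wealth can
become infinite.

A constant rate $\kappa$ gives the Ornstein--Uhlenbeck spread.
Kabanov and Kozhevnikov~\cite{KK} treated this model for positive powers.
For negative powers, Kozhevnikov~\cite{K} found two thresholds for the
interest rate $r$. Optimal wealth is bounded exactly when $r\le\kappa$.
Its expectation explodes at a finite time $H_*$ exactly when
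$r>\sqrt{2+\gamma}\,\kappa$. In both results fast mean reversion is the
favourable case. This suggests that they might hold whenever $k\ge\kappa$.

Kim and Omberg~\cite{KO} observed that expected utility can explode in
finite time when the risk premium is Gaussian. For nonlinear restoring
forces of power type, Guasoni, Nagy and R\'asonyi~\cite{GNR} and Hoffmann
and R\'asonyi~\cite{HR} found the growth rate of the exponential certainty
equivalent. Lee~\cite{Lee} computed the critical horizon of the Novikov
functional for monotone drifts with asymptotically quadratic derivative.
These results concern drifts of prescribed form or asymptotics. Atar,
Chowdhary and Dupuis~\cite[Section~3.3]{ACD} bounded moments of the Girsanov
density uniformly over drifts with a given bound. In that class a constant
drift is extremal.

We determine how far the thresholds of~\cite{K} extend
(Theorem~\ref{thm:main}). The horizon $H_*$ remains a lower bound for every
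rate with values between $\kappa$ and $(3+2\gamma)\kappa$, however
irregular. The constant $3+2\gamma$ is sharp. For wider bands we find the
exact worst-case horizon, which can be finite at $r=0$, and we settle the
case of equality. The deterministic bounds on wealth fail in every band of
positive width. The extremal rates that we construct oscillate rapidly far
from the origin. In a wide band, an explicit increasing restoring force
already attains the new threshold for $r$
(Proposition~\ref{prop:staircase}). We also obtain a sharp condition for
finite value under positive powers (Corollary~\ref{cor:positive}).

The reduction to moments of the deflator follows~\cite{K} and the
martingale method~\cite{KLS,CH}. The main difficulty is to bound these
moments from above. Comparison through It\^o's formula requires control of
$k'$. Maximization over adapted rates gives the wrong answer, because rates
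depending on time can explode earlier (Remark~\ref{rem:time}). We use
instead the fact that a path meets the same rate on its way up and on its
way down. It enters through an inequality of Agmon type~\cite{Agmon} for the
Green function. For the matching examples we combine a standard Brownian
tube estimate, of the kind used in~\cite{Lee}, with the classical
approximation of relaxed controls by oscillating ones~\cite{Young}.

The results are stated in Section~\ref{sec:model} and reduced to deflator
moments in Section~\ref{sec:reduction}. Section~\ref{sec:upper} proves
finiteness up to the critical horizon. Section~\ref{sec:lower} constructs
the examples and treats positive powers. Appendix~\ref{app:passage} contains
a bound for passage-time densities.

\section{Model and main result}\label{sec:model}

Let $W$ be a standard Brownian motion with its augmented filtration
$(\mathcal F_v)$. Fix $T>0$, $x>0$, $s\in\R$ and
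\begin{equation}\label{eq:assumptions}
0<\kappa<\kb,\qquad \sigma>0,\qquad r\ge0,\qquad
\gamma>0,\qquad\delta\ge0,\qquad\beta>0.
\end{equation}
Let $\cK$ be the set of Borel functions $k:\R\to[\kappa,\kb]$, and let
$\cK^\infty=\cK\cap C^\infty(\R)$. Locally uniform convergence of all
derivatives makes $\cK^\infty$ completely metrizable. A property holds for
a \emph{generic smooth rate} if it holds on a dense $G_\delta$ subset of
$\cK^\infty$. This subset may depend on the fixed parameters.

For $k\in\cK$, the spread is the unique strong solution of
\[
dS_v=-k(S_v)S_v\dd v+\sigma\dd W_v,\qquad S_0=s.
\]
The investor knows $k$, holds $a_v$ units of the spread and consumes at rate
$c_v\ge0$. Wealth satisfies
\[
dX_v=\bigl(rX_v-(k(S_v)+r)a_vS_v-c_v\bigr)\dd v+\sigma a_v\dd W_v,
\qquad X_0=x.
\]
A predictable pair $(a,c)$ is admissible if
$\int_0^T(a_v^2+c_v)\dd v<\infty$ and $X\ge0$ almost surely. The objective
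is to maximize
\begin{equation}\label{eq:objective}
-\E\left[\int_0^Te^{-\delta v}c_v^{-\gamma}\dd v
+\beta e^{-\delta T}X_T^{-\gamma}\right].
\end{equation}
We write $X^*$ and $c^*$ for the continuous versions of optimal wealth and
consumption, which exist by Proposition~\ref{prop:optimal}.

For $p>0$, put
\begin{equation}\label{eq:constants}
\alpha:=\kappa+p(\kappa+r),\qquad
\Delta:=pr^2-(1+p)\kappa^2,\qquad
\eta:=\Bigl(\frac p2(\kb-\kappa)-\kappa\Bigr)_+.
\end{equation}
If $\Delta+\eta^2\le0$, put $H(p):=\infty$. Otherwise define
\[
\nu:=\sqrt{\Delta+\eta^2},\qquad
h_*:=\tfrac13\bigl(2\alpha+\sqrt{\alpha^2+3\eta^2}\bigr),
\]
\begin{equation}\label{eq:H}
H(p):=\int_0^\infty\frac{dh}{\max\{\nu^2+h^2/4,\ (h-\alpha)_+^2+\Delta\}}
=\frac2\nu\arctan\frac{h_*}\nu+\int_{2h_*-\alpha}^\infty\frac{dh}{h^2+\Delta}.
\end{equation}
The second expression is obtained by splitting the integral at $h=2h_*$,
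where the two terms of the maximum cross.

For $p=1/(1+\gamma)$, we write
\[
\Hh:=H(p),\qquad
H_*:=\begin{cases}
\infty,&\Delta\le0,\\
\Delta^{-1/2}\bigl(\pi/2+\arctan(\alpha/\sqrt\Delta)\bigr),&\Delta>0.
\end{cases}
\]
For $k\equiv\kappa$, Theorem~5.5 of~\cite{K} states that $\E c_v^*<\infty$
if and only if $v<H_*$. It gives the same criterion for $\E X_v^*$, with
one additional finite case: $v=H_*<T$ and $s=0$. Our main result covers the
whole band.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:assumptions}.
\begin{enumerate}
\item[\textup{(i)}] For $v\in(0,T]$,
\[
\E c_v^*<\infty\ \text{ for all }k\in\cK
\quad\Longleftrightarrow\quad
v<\Hh\ \text{ or }\ \bigl(v=\Hh,\ s=0,\ \kb>(3+2\gamma)\kappa\bigr).
\]
With $v=T$, the same criterion applies to $\E X_T^*$. For $v\in(0,T)$,
\[
\E X_v^*<\infty\ \text{ for all }k\in\cK
\quad\Longleftrightarrow\quad
v<\Hh\ \text{ or }\ (v=\Hh,\ s=0).
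\]
\item[\textup{(ii)}] For a generic smooth rate, $\E X_v^*=\E c_v^*=\infty$
whenever $\Hh<v\le T$, and neither $X_v^*$ nor $c_v^*$ is essentially
bounded for any $v\in(0,T]$.
\item[\textup{(iii)}] If $\kb\le(3+2\gamma)\kappa$, then $\Hh=H_*$.
If $\kb>(3+2\gamma)\kappa$, then $\Hh$ is finite if and only if
\begin{equation}\label{eq:threshold}
r^2>\kappa\kb-\frac{(\kb-\kappa)^2}{4(1+\gamma)},
\end{equation}
and in that case $\Hh<H_*$.
\end{enumerate}
\end{theorem}

At $r=0$, condition~\eqref{eq:threshold} becomes
$\kb/\kappa>(\sqrt{1+\gamma}+\sqrt{2+\gamma})^2$. For example, let $r=0$,
$\gamma=1$, $\kappa=1$ and $\kb=13$. Every constant rate in the band gives
bounded wealth by~\cite[Proposition~5.3]{K}, whereas $\Hh\approx1.57$.

To state the underlying moment result, define
\[
Z_v:=\cE\left(\frac1\sigma\int_0^\cdot(k(S_t)+r)S_t\dd W_t\right)_v,\qquad
I_{p,j}(k,v):=\E\bigl[Z_v^{-p}(1+S_v^2)^{-j}\bigr],\quad j\ge0.
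\]

\begin{theorem}[Deflator moments]\label{thm:moments}
Assume~\eqref{eq:assumptions}, and let $p>0$ and $0<v<\infty$.
\begin{enumerate}
\item[\textup{(i)}] If $v<H(p)$, then $\sup_{k\in\cK}I_{p,0}(k,v)<\infty$.
\item[\textup{(ii)}] If $v=H(p)$ and $s=0$, then $I_{p,1}(k,v)<\infty$ for
all $k\in\cK$. If also $\eta>0$, then $I_{p,0}(k,v)<\infty$ for all
$k\in\cK$.
\item[\textup{(iii)}] Let $j\ge0$. If $v>H(p)$, or if $v=H(p)$ and
$s\ne0$, then $I_{p,j}(k,v)=\infty$ for a generic smooth rate.
\end{enumerate}
\end{theorem}

We deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:moments} in
Section~\ref{sec:reduction}. Parts (i) and (ii) of the latter are proved in
Section~\ref{sec:upper}, and part (iii) in Section~\ref{sec:lower}.

\section{Reduction to moments of the deflator}\label{sec:reduction}

Replacing $S$ by $S/\sigma$ and $k$ by $k(\sigma\,\cdot)$ leaves $Z$
unchanged and alters $1+S_v^2$ by a factor bounded above and away from zero.
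We therefore take $\sigma=1$ in the proofs.

We use the following standard facts. An equation $dS=g(S)\dd t+dW$ with
Borel drift of linear growth has a unique strong solution, which is strong
Markov (\cite{Ver} and localization). We denote its law by $\P^g$ and the
expectation by $\E^g$. A subscript indicates a starting point other than
$s$. If $\vartheta$ is Borel and of linear growth, then
$\cE(\int\vartheta(S)\dd W)$ is a martingale, by Gronwall's inequality and
the Bene\v s condition~\cite[Corollary~3.5.16]{KS}. It\^o's formula applies
to functions with a locally Lipschitz derivative. Finally, if $|g|\le M$,
then Girsanov's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\P^g(E)\ge e^{-M^2t}\,\P^0(E)^2
\end{equation}
for events $E$ determined by the path on $[0,t]$.

\subsection{Optimal wealth and consumption}

In this subsection $p=1/(1+\gamma)$. Put $\rho:=-p(r\gamma+\delta)$ and
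\[
u(y,v):=\int_0^{T-v}e^{\rho t}\,\E_yZ_t^{1-p}\dd t
+\beta^pe^{\rho(T-v)}\,\E_yZ_{T-v}^{1-p}.
\]

\begin{proposition}\label{prop:optimal}
For every $k\in\cK$, problem~\eqref{eq:objective} has an optimal control.
Optimal consumption and wealth are unique up to null sets. With
$K=x/u(s,0)$, they are
\begin{equation}\label{eq:optimal}
c_v^*=Ke^{p(r-\delta)v}Z_v^{-p},\qquad X_v^*=u(S_v,v)c_v^*.
\end{equation}
For each $v<T$ there is $C>0$ such that
\begin{equation}\label{eq:u-bounds}
C^{-1}\le(1+y^2)u(y,v)\le C,\qquad y\in\R.
\end{equation}
\end{proposition}

\begin{proof}
Let $\xi_v=e^{-rv}Z_v$ and define $c^*$, $X^*$ by~\eqref{eq:optimal}. By the
Markov property,
\[
N_v^*:=\xi_vX_v^*+\int_0^v\xi_tc_t^*\dd t
=K\,\E\left[\int_0^Te^{\rho t}Z_t^{1-p}\dd t+\beta^pe^{\rho T}Z_T^{1-p}
\,\middle|\,\mathcal F_v\right].
\]
Thus $N^*$ is a martingale starting at $x$. By martingale representation we
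can choose $a^*$ with $dN^*=\xi\,(a^*+(k(S)+r)SX^*)\dd W$. The product rule
then identifies $X^*$ as the wealth of the admissible pair $(a^*,c^*)$.

For any admissible pair, the analogous process $N$ is a nonnegative local
martingale, so $\E N_T\le x$. With $y_0=U'(K)$, we have
$e^{-\delta v}U'(c_v^*)=y_0\xi_v$ and
$\beta e^{-\delta T}U'(X_T^*)=y_0\xi_T$. The utility of $(a^*,c^*)$ is
therefore $-y_0x/\gamma$. By concavity, that of $(a,c)$ exceeds it by at most
$y_0(\E N_T-x)\le0$. Equality forces $c=c^*$, $X_T=X_T^*$ and $\E N_T=x$,
hence $N=N^*$ and $X=X^*$. This is the verification argument
of~\cite[Section~4]{K}.

Since $k\ge0$, we have $\E_yS_t^2\le y^2+t$. For $t\le T$, Jensen's
inequality gives
\[
\E_yZ_t^{1-p}\ge\exp\{(1-p)\E_y\log Z_t\}\ge e^{-C(1+y^2)t}.
\]
For $0<\eps\le1$, the relative drift of
$Z_\theta^{1-p}e^{-\eps(t-\theta)S_\theta^2}$, $\theta\le t$, is at most
$(C\eps-p(1-p)\kappa^2/2)S_\theta^2$. For small $\eps$ this process is a
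supermartingale, so $\E_yZ_t^{1-p}\le e^{-\eps ty^2}$. Inserting the two
bounds in the definition of $u$ proves~\eqref{eq:u-bounds}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:moments}}

Let $p=1/(1+\gamma)$. Then $\eta=0$ exactly when
$\kb\le(3+2\gamma)\kappa$. In that case $h_*=\alpha$, and~\eqref{eq:H}
gives $\Hh=H_*$. For any $p$ with $\eta>0$,
\begin{equation}\label{eq:wide}
\Delta+\eta^2=p\Bigl(r^2-\kappa\kb+\frac p4(\kb-\kappa)^2\Bigr).
\end{equation}
This gives~\eqref{eq:threshold}. The inequality $\Hh<H_*$ is then immediate
if $\Delta\le0$. If $\Delta>0$, it holds because the first integral
in~\eqref{eq:H} is strictly decreasing in $\nu$. This proves (iii).

By Proposition~\ref{prop:optimal}, $\E c_v^*$ is a positive multiple of
$I_{p,0}(k,v)$, and $X_T^*=\beta^pc_T^*$. For $v<T$, $\E X_v^*$ is comparable
to $I_{p,1}(k,v)$. Theorem~\ref{thm:moments} thus decides every case of (i)
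except consumption and terminal wealth at $v=\Hh$, $s=0$, $\eta=0$. There
$\Hh=H_*$, and $k\equiv\kappa$ gives an infinite expectation by the result
of~\cite{K} quoted above.

For (ii), note that $(z_1,z_2)\mapsto z_1^{-p}z_2^{-j}$ is convex on
$(0,\infty)^2$ for all $p>0$ and $j\ge0$. Hence
$\E_y[Z_t^{-p}(1+S_t^2)^{-j}]\ge(1+y^2+t)^{-j}$, and the Markov property
gives
\[
I_{p,j}(k,v+t)\ge(1+t)^{-j}I_{p,j}(k,v).
\]
Apply Theorem~\ref{thm:moments}(iii) with $p=n/(1+\gamma)$, $j=n$ and
rational $v>H(p)$, for $n=1,2,\dots$. By Baire's theorem, a generic smooth
rate satisfies
\[
\E(X_v^*)^n=\E(c_v^*)^n=\infty
\qquad\text{whenever }H\bigl(n/(1+\gamma)\bigr)<v\le T.
\]
The case $n=1$ is the first assertion. The second follows from
$H(p)\le\pi/\nu\to0$ as $p\to\infty$.\qed

\subsection{A change of measure}

From now on $p>0$ is arbitrary, $H=H(p)$ and $\mu:=\alpha+\eta$. With
$k=k(y)$, put
\[
b(y):=\bigl(k+p(k+r)\bigr)y,\qquad V(y):=p(1+p)(k+r)^2y^2,\qquad
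\cL\phi:=\tfrac12\phi''-b\phi'+\tfrac12V\phi.
\]
Let $\phi>0$, and let $\phi'/\phi$ be locally Lipschitz and of linear
growth. It\^o's formula and Girsanov's theorem give
\begin{equation}\label{eq:tilt}
\E[Z_\tau^{-p}F]=\E^{\phi'/\phi-b}\left[F\,\frac{\phi(s)}{\phi(S_\tau)}
\exp\int_0^\tau\frac{\cL\phi}{\phi}(S_t)\dd t\right]
\end{equation}
for bounded stopping times $\tau$ and nonnegative functionals $F$ of the
path up to $\tau$. If $S$ stays in an interval up to $\tau$, then $\phi$
needs to be defined only on that interval.

The dependence on $k$ is carried by the two functions
\[
w(y):=(1+p)(k-\kappa)y,\qquad
D(y):=(1+p)(k-\kappa)\bigl(2\mu-p(k+\kappa+2r)\bigr)y^2.
\]

\begin{lemma}\label{lem:identity}
If $\phi'/\phi=\mu y+m(y)$, then $\phi'/\phi-b=m+\eta y-w$ and
\begin{equation}\label{eq:identity}
\frac{2\cL\phi}{\phi}=m'+m^2+2(\eta y-w)m+\mu+(\Delta+\eta^2)y^2-D.
\end{equation}
Moreover, $0\le D\le2\mu yw$. If $\eta>0$, then
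$D=p(1+p)(k-\kappa)(\kb-k)y^2$.
\end{lemma}

\begin{proof}
For $g=\phi'/\phi$ we have $2\cL\phi/\phi=g'+g^2-2bg+V$. Substitute
$b=\alpha y+w$ and use $p(1+p)(\kappa+r)^2=\alpha^2+\Delta$ to
obtain~\eqref{eq:identity}. By~\eqref{eq:constants},
$2\mu\ge p(\kb+\kappa+2r)$, with equality if $\eta>0$. This gives the
assertions about $D$.
\end{proof}

If $\Delta+\eta^2\le0$, take $m=0$. Then~\eqref{eq:tilt}
and~\eqref{eq:identity} give $\E Z_v^{-p}\le e^{\mu(s^2+v)/2}$ for all $k$
and $v$. This proves Theorem~\ref{thm:moments} when $H=\infty$. In the rest
of its proof we assume $\nu^2=\Delta+\eta^2>0$.

\section{Finiteness up to the critical horizon}\label{sec:upper}

We split the expectation according to the maximum of $|S|$ and estimate each
part by a Laplace transform in time. In this section $c$ and $C$ denote
positive constants that may change from line to line. They do not depend on
$k$, on the level $R$, or on the space variables.

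\subsection{The cost of an excursion}

For $R>0$, $|y|\le R$ and $0\le z\le R$, put
\begin{gather*}
\omega(y):=\nu\sqrt{R^2-y^2},\qquad
\omega_1(y):=\sqrt{\nu^2R^2-\Delta y^2}=\sqrt{\omega(y)^2+\eta^2y^2},\\
\Gamma(z):=\int_0^z\bigl(\alpha y+\omega_1(y)\bigr)\dd y+2\int_z^R\omega(y)\dd y.
\end{gather*}
The first term of $\Gamma$ will be the cost of rising from $0$ to $z$. The
second will be the cost of continuing to $R$ and returning to $z$.

\begin{lemma}\label{lem:cost}
Let $\theta_*:=\nu/\sqrt{\nu^2+h_*^2}\in(0,1)$. Then
\begin{equation}\label{eq:travel}
H=\int_0^{\theta_*R}\frac{dy}{\omega_1}+2\int_{\theta_*R}^R\frac{dy}{\omega},
\end{equation}
and
\begin{equation}\label{eq:cost}
\Gamma(z)\ge\tfrac12\nu^2R^2H+c(z-\theta_*R)^2,\qquad 0\le z\le R,
\end{equation}
with equality at $z=\theta_*R$.
\end{lemma}

\begin{proof}
By homogeneity, take $R=1$. With $h=\omega(z)/z$,
\[
\Gamma'(z)=z\bigl(\alpha+\sqrt{h^2+\eta^2}-2h\bigr).
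\]
The bracket has a negative derivative in $h$ and vanishes at $h=h_*$, that
is, at $z=\theta_*$. Since $dh/dz<0$, the point $\theta_*$ is the unique
minimizer of $\Gamma$, and $\Gamma''(\theta_*)>0$.

The second term in~\eqref{eq:travel} is $(2/\nu)\arctan(h_*/\nu)$. The
substitution $h=\omega_1(y)/y$ turns the first into
$\int_{2h_*-\alpha}^\infty(h^2+\Delta)^{-1}\dd h$. This
proves~\eqref{eq:travel}. Finally, $(y\omega)'=2\omega-\nu^2/\omega$, and
$\omega_1$ satisfies the same identity. Integration gives
\[
2\Gamma(z)=z\Gamma'(z)
+\nu^2\left(\int_0^z\frac{dy}{\omega_1}+2\int_z^1\frac{dy}{\omega}\right).
\]
Hence $\Gamma(\theta_*)=\nu^2H/2$, and~\eqref{eq:cost} follows.
\end{proof}

\subsection{A Riccati equation in the space variable}

Choose $A\ge\nu$ such that $2|\eta y-w(y)|\le A|y|$ for all $y$ and all
$k\in\cK$. For $R\ge1$, consider the absolutely continuous solution of
\begin{equation}\label{eq:riccati}
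m'=\omega^2+A+D-m^2-2(\eta y-w)m,\qquad m(-R)=R.
\end{equation}

\begin{lemma}\label{lem:riccati}
The solution exists on $[-R,R]$ and satisfies $c/R\le m\le CR$. On $[0,R]$,
\[
m(y)\ge\um(y):=\omega_1(y)-\eta y.
\]
In particular, for fixed $\theta<1$ we have $m\ge cR$ on $[0,\theta R]$.
\end{lemma}

\begin{proof}
For suitable $c\le1\le C$, the right-hand side of~\eqref{eq:riccati} is
positive when $0\le m\le c/R$ and negative when $m\ge CR$. This proves
existence and the first bounds.

Let $y\le0$ and suppose $m(y)\le\nu R-A|y|$. Then
\[
\nu^2R^2-m^2\ge A|y|(\nu R+m)\ge\nu^2y^2+A|y|m,
\]
so the right-hand side of~\eqref{eq:riccati} is at least $A$. Since $m$
starts above the line $\nu R+Ay$, it stays above it on $[-R,0]$. Thus
$m(0)\ge\nu R=\um(0)$.

On $[0,R]$, $\um$ is the nonnegative root of $\um^2+2\eta y\um=\omega^2$,
and so it is nonincreasing. Since $w,D\ge0$ there, $m'\ge A$ almost
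everywhere on $\{m<\um\}$. Hence $m\ge\um$. The last assertion holds because
$\um(\theta R)/R$ is a positive constant.
\end{proof}

Put
\[
\lambda:=\frac{\nu^2R^2+\mu+A}2,\qquad
\phi(z):=\exp\int_0^z(\mu y+m)\dd y,\qquad
\ell(z):=\exp\Bigl\{-2\int_0^zb\dd y\Bigr\}\le1.
\]
By~\eqref{eq:identity} and~\eqref{eq:riccati}, $\cL\phi=\lambda\phi$ almost
everywhere on $[-R,R]$. The function $\Lambda:=\phi^2\ell m$ is positive,
and
\[
\Lambda'=\phi^2\ell\,\bigl(2(m+\eta y-w)m+m'\bigr)
=\phi^2\ell\,(m^2+\omega^2+A+D).
\]
The terms containing $w$ have cancelled. This is the key step, since it
gives the following inequalities for every $k\in\cK$:
\begin{equation}\label{eq:flux}
\frac{\Lambda'}{\Lambda}\ge2\omega+\frac{(m-\omega)^2}{m},\qquad
\int_z^R\frac{dy}{\phi^2\ell}\le\int_z^R\frac{\Lambda'}{\Lambda^2}\dd y
\le\frac1{\Lambda(z)}.
\end{equation}

\subsection{Paths with a given maximum}

The next lemma lets us pass from a Laplace transform to a fixed time. It is
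proved in Appendix~\ref{app:passage}.

\begin{lemma}[Passage-time density]\label{lem:passage}
Let $g$ be Borel with $|g|\le M$, and let $L\ge1/M$. Under $\P^g$, the law
of the hitting time of $s+L$, restricted to $(0,\infty)$, has a density
bounded by $C_0M^{3/2}L^{-1/2}$, where $C_0$ is an absolute constant.
\end{lemma}

Put $R_n:=n^{3/4}$. Given $n$, we use the preceding construction with
$R=R_n$ and write $R'=R_{n-1}$. Since $R-R'\le CR^{-1/3}$,
\begin{equation}\label{eq:top}
\int_{R'}^R\omega\dd y\le C.
\end{equation}
Let $\tau$ be the exit time of $S$ from $(-R',R')$. Define
\begin{gather*}
E_n:=\Bigl\{\tau\le v,\ S_\tau=R',\ \max_{[0,v]}|S|<R\Bigr\},\\
\Pi_n(z):=\int_0^z(m-\um)\dd y+\int_z^{z\vee R'}\frac{(m-\omega)^2}{m}\dd y,
\qquad 0\le z\le R.
\end{gather*}
Both terms of $\Pi_n$ are nonnegative. Fix $0<\theta_1<\theta_*<\theta_2<1$.

\begin{proposition}\label{prop:block}
Let $v\le H$, and let $f:\R\to[0,1]$ be Borel. There is $n_0$, independent
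of $k$, such that for $n>n_0$
\begin{multline}\label{eq:block}
\E[Z_v^{-p}f(S_v);E_n]\le
C\exp\Bigl\{-\frac{\nu^2}2(H-v)R^2+C|s|R\Bigr\}\\
\times\left(e^{-cR^2}
+\int_{\theta_1R}^{\theta_2R}f(z)e^{-c(z-\theta_*R)^2-\Pi_n(z)}\dd z\right).
\end{multline}
\end{proposition}

\begin{proof}
\textit{Before time $\tau$.}
The drift $\phi'/\phi-b$ is bounded by $CR$ on $[-R,R]$. Extend it by zero.
For large $n$ we have $|s|<R'$ and $R'-s\ge R/2$. Formula~\eqref{eq:tilt}
at $\tau\wedge v$ and Lemma~\ref{lem:passage} give
\begin{equation}\label{eq:ascent}
\E[Z_\tau^{-p};\ \tau\in dt,\ S_\tau=R']
\le CR\,\frac{\phi(s)}{\phi(R')}\,e^{\lambda t}\dd t,\qquad t\le v.
\end{equation}

\textit{After time $\tau$.}
Put $G(t):=\E_{R'}[Z_t^{-p}f(S_t);\max_{[0,t]}|S|<R]$ and
\[
\Psi(y):=2\phi(y)\int_y^R\frac1{\phi(y')^2\ell(y')}
\int_{-R}^{y'}\phi(z)\ell(z)f(z)\dd z\dd y'.
\]
Then $\Psi\ge0$, $\Psi'$ is Lipschitz, and $\cL\Psi-\lambda\Psi=-f$ almost
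everywhere. Let $Y_t=\exp\int_0^t(V(S_\theta)/2-\lambda)\dd\theta$. Under
$\P^{-b}_{R'}$, the process
$Y_t\Psi(S_t)+\int_0^tY_\theta f(S_\theta)\dd\theta$, stopped on leaving
$(-R,R)$, is a nonnegative local martingale. Use~\eqref{eq:tilt} with the
constant function $1$ in place of $\phi$, and then Fubini's theorem
and~\eqref{eq:flux}. We obtain
\[
\int_0^\infty e^{-\lambda t}G(t)\dd t\le\Psi(R')
\le2\phi(R')\int_{-R}^Rf(z)\frac{\phi(z)\ell(z)}{\Lambda(z\vee R')}\dd z.
\]
By the strong Markov property, the left-hand side of~\eqref{eq:block} is the
integral of $G(v-t)$ against the measure in~\eqref{eq:ascent}. Therefore
\begin{equation}\label{eq:green}
\E[Z_v^{-p}f(S_v);E_n]\le CRe^{\lambda v}\phi(s)
\int_{-R}^Rf(z)\frac{\phi(z)\ell(z)}{\Lambda(z\vee R')}\dd z.
\end{equation}

\textit{The integral over the endpoint.}
Let $z\ge0$. Since $\mu y+\um=\alpha y+\omega_1$,
inequalities~\eqref{eq:flux} and~\eqref{eq:top} give
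\[
\frac{\phi(z)\ell(z)}{\Lambda(z\vee R')}
=\frac1{m(z)\phi(z)}\,\frac{\Lambda(z)}{\Lambda(z\vee R')}
\le\frac C{m(z)}\,e^{-\Gamma(z)-\Pi_n(z)}.
\]
For $z<0$, we have
$(\phi\ell)^2=\ell\Lambda/m\le\Lambda(0)/m\le CR^2$, because $\Lambda$
increases and $\Lambda(0)=m(0)$. Also $\Lambda(R')\ge cRe^{\Gamma(0)}$.
The ratio in~\eqref{eq:green} is thus at most $Ce^{-\Gamma(0)}$ for $z<0$.

Now apply~\eqref{eq:cost}. On $[\theta_1R,\theta_2R]$ we have $R/m\le C$.
Outside this interval,~\eqref{eq:cost} supplies a factor $e^{-cR^2}$, which
absorbs all powers of $R$. Finally, $\phi(s)\le e^{C|s|R}$ and
$e^{\lambda v}\le Ce^{\nu^2R^2v/2}$. This proves~\eqref{eq:block}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moments}(i) and (ii)}

The event $\{\max_{[0,v]}|S|<R_{n_0}\}$ contributes at most a constant to
$\E Z_v^{-p}$, by~\eqref{eq:tilt} and local boundedness of $V$. Its
complement is the union of the events $E_n$, $n>n_0$, and their mirror
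images. Replacing $S$ by $-S$ preserves the class $\cK$, so it suffices to
sum~\eqref{eq:block}.

\textit{Before the critical time.}
If $v<H$ and $f=1$, the bounds~\eqref{eq:block} are summable uniformly in
$k$. This proves (i).

\textit{The weighted moment at the critical time.}
Let $v=H$ and $s=0$. An interval $[y,y+1]$, $y\ge0$, contains at most
$C(1+y)^{1/3}$ of the points $R_n$. Hence
\begin{equation}\label{eq:count}
\sum_ne^{-c(z-\theta_*R_n)^2}\le Cz^{1/3},\qquad z\ge1.
\end{equation}
For $f(z)=(1+z^2)^{-1}$, the sum of the bounds~\eqref{eq:block} is at most
$C+C\int_1^\infty z^{-5/3}\dd z$. Thus $I_{p,1}(k,H)<\infty$.

\textit{The unweighted moment at the critical time.}
Assume in addition that $\eta>0$. We show that $\Pi_n(z)$ is large outside
a thin set of endpoints. Put $\Theta(z):=\int_0^zw\dd y$, which is
nondecreasing for $z\ge0$, and $z^+:=z+z^{-1/2}$. Let $n$ be large and
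$z\in[\theta_1R,\theta_2R]$. Then $z^+\le(1+\theta_2)R/2\le R'$, and
$cR\le m\le CR$ on $[0,z^+]$.

On $[0,z]$, equation~\eqref{eq:riccati} gives
\[
m'\ge-(m-\um)(m+\um+2\eta y)+2wm\ge-CR(m-\um)+cRw.
\]
On $[z,z^+]$ we have $\eta ym\ge cR^2$ and $D\le CRw$. Equation
\eqref{eq:riccati} and Young's inequality give
\[
m'\le CR|m-\omega|-2cR^2+CRw\le CR\,\frac{(m-\omega)^2}m-cR^2+CRw.
\]
Integrate these inequalities over the respective intervals and divide by
$R$. The increments of $m$ are bounded by $CR$, so
\[
\Pi_n(z)\ge c\Theta(z)-C,\qquad \Pi_n(z)\ge cz^{1/2}-C\Theta(z^+)-C.
\]
Consequently $\Pi_n(z)\ge cz^{1/4}-C$ unless $z$ belongs to
\[
\cB:=\{z\ge1:\ \Theta(z)\le z^{1/4},\ \Theta(z^+)\ge z^{1/3}\}.
\]
This set does not depend on $n$. If $N$ is large and $z<z'$ both lie in
$\cB\cap[N,2N]$, then $\Theta(z')\le(2N)^{1/4}<N^{1/3}\le\Theta(z^+)$, so
$z'<z^+$. Hence $\cB\cap[N,2N]$ has diameter at most $N^{-1/2}$. Summing
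over dyadic $N$ gives $\int_\cB z^{1/3}\dd z<\infty$. By~\eqref{eq:count},
the sum of the bounds~\eqref{eq:block} with $f=1$ is at most
\[
C+C\int_1^\infty z^{1/3}e^{-cz^{1/4}}\dd z+C\int_\cB z^{1/3}\dd z<\infty.
\]
This completes the proof of (ii).\qed

\section{Extremal rates}\label{sec:lower}

\subsection{Oscillating rates}

We keep the rate $\kappa$ up to a distant level and alternate between
$\kappa$ and $\kb$ above it. We write $b_k$ and $V_k$ to show the dependence
on the rate.

\begin{lemma}\label{lem:dense}
Suppose that $v>H$, or that $v=H$ and $s\ne0$. Let $j\ge0$,
$k_0\in\cK^\infty$ and $L,M>0$. There is $k\in\cK^\infty$ such that $k=k_0$
on $[-L,L]$ and $I_{p,j}(k,v)>M$.
\end{lemma}

\begin{proof}
By symmetry, assume $s\ge0$. We may also assume $k_0=\kappa$ outside
$[-L-1,L+1]$. Let $\eps\in(0,1)$, let $R$ be large, and put $z=\theta_*R$.
In this proof, constants $C$ do not depend on $\eps$ or $R$.

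\textit{Averaged coefficients.}
Choose a smooth nondecreasing function $\chi$ that vanishes on
$(-\infty,z]$ and equals $\eta/((1+p)(\kb-\kappa))\in[0,1)$ on
$[z+\eps,\infty)$. Put
\[
\bar b:=(1-\chi)b_{k_0}+\chi b_{\kb},\qquad
\bar V:=(1-\chi)V_{k_0}+\chi V_{\kb}.
\]
Then $\bar b'\ge-C$ on $\R$, and
\begin{equation}\label{eq:averaged}
\begin{aligned}
\bar b&=\alpha y,&\quad \bar V-\bar b^2&=\Delta y^2&\quad&\text{on }[L+1,z],\\
\bar b&=\mu y,& \bar V-\bar b^2&=\nu^2y^2&&\text{on }[z+\eps,\infty).
\end{aligned}
\end{equation}
The last equality is clear if $\eta=0$, since then $\chi=0$. If $\eta>0$,
Lemma~\ref{lem:identity} with $m=0$ gives
$\mu^2y^2-2\mu yb_k+V_k=\nu^2y^2$ for both $k=\kappa$ and $k=\kb$, and we
average these two identities.

Let $B=s+W$. By Girsanov's theorem and It\^o's formula,
\begin{equation}\label{eq:wiener}
\begin{split}
\bar I&:=\E^{-\bar b}\Bigl[(1+S_v^2)^{-j}
\exp\Bigl\{\frac12\int_0^v\bar V(S_t)\dd t\Bigr\}\Bigr]\\
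&=\E\Bigl[(1+B_v^2)^{-j}\exp\Bigl\{-\int_s^{B_v}\bar b\dd y
+\frac12\int_0^v(\bar b'+\bar V-\bar b^2)(B_t)\dd t\Bigr\}\Bigr].
\end{split}
\end{equation}

\textit{A lower bound for $\bar I$.}
Define a path $\psi$ on $[0,v]$ as follows. It rises from $s$ to $z$ with
speed $\omega_1(\psi)$, and then to $R$ with speed $\omega(\psi)$. It rests
at $R$, and finally descends with speed $\omega(\psi)$ to reach $z$ at time
$v$. This is possible because the time spent moving is at most $H$,
by~\eqref{eq:travel}. The quantity $\nu^2R^2-\dot\psi^2$ equals
$\Delta\psi^2$ on the first leg and $\nu^2\psi^2$ afterwards.

On the event $\{\max_{[0,v]}|B-\psi|\le\eps\}$ we have
$\int_s^{B_v}\bar b\dd y\le\alpha z^2/2+C\eps R+C$ and
\[
\int_0^v(\bar V-\bar b^2)(B_t)\dd t
\ge\int_0^v(\nu^2R^2-\dot\psi_t^2)\dd t-C\eps R-C.
\]
To check the latter bound, compare the two integrands. They differ by at
most $C$ while $\psi\le L+2$. They differ by at most $CR^2$ while
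$|\psi-z|\le2\eps$, and this lasts at most $C\eps/R$. At all other times
they differ by at most $C\eps R$, by~\eqref{eq:averaged}.

By the Cameron--Martin formula and the symmetry of $W$, the event has
probability at least
$\exp\{-\frac12\int_0^v\dot\psi_t^2\dd t\}\,\P(\max_{[0,v]}|W|\le\eps)$.
By Lemma~\ref{lem:cost}, for large $R$,
\[
\frac{\alpha z^2}2+\int_0^v\dot\psi_t^2\dd t
=\Gamma(z)-\int_0^s\omega_1\dd y\le\frac{\nu^2R^2H}2-\frac{\nu sR}2.
\]
Substitution in~\eqref{eq:wiener} gives, with $C_\eps$ independent of $R$,
\[
\log\bar I\ge\frac{\nu^2}2(v-H)R^2+\Bigl(\frac{\nu s}2-C\eps\Bigr)R-C\log R-C_\eps.
\]
Under either hypothesis, we can fix a small $\eps$ and then a large $R$ such
that $\bar I>M$.

\textit{Approximation by rates.}
Divide $[z,\infty)$ into intervals of length $1/n$. On an interval with left
endpoint $y$, use the rate $\kb$ on a subinterval of relative length
$\chi(y)$, and $\kappa$ on the rest. Smooth the jumps within a proportion
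$1/n$ of each interval. This gives $k_n\in\cK^\infty$ equal to $k_0$ on
$(-\infty,z]$.

Let $g_n$ be either $b_{k_n}-\bar b$ or $V_{k_n}-\bar V$, and let
$G_n''=2g_n$, $G_n(0)=G_n'(0)=0$. By construction, $G_n'$ and $G_n$ tend to
zero locally uniformly. Let $S^n$ and $\bar S$ start at $s$, be driven by
the same $W$, and have drifts $-b_{k_n}$ and $-\bar b$. Gronwall's
inequality gives $\sup_n\max_{[0,v]}|S^n|<\infty$ almost surely. Therefore
\[
\int_0^tg_n(S^n_\theta)\dd\theta
=G_n(S_t^n)-G_n(s)-\int_0^tG_n'(S^n_\theta)\dd S^n_\theta\longrightarrow0
\]
in probability, uniformly in $t\le v$. Since $\bar b$ is locally Lipschitz,
Gronwall's inequality gives $S^n\to\bar S$ in the same sense. It follows that
$\int_0^vV_{k_n}(S_t^n)\dd t\to\int_0^v\bar V(\bar S_t)\dd t$ in probability.
By~\eqref{eq:tilt} with $\phi=1$ and Fatou's lemma,
$\liminf_nI_{p,j}(k_n,v)\ge\bar I>M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}(iii)]
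For $k\in\cK^\infty$, $I_{p,j}(k,v)$ is given by~\eqref{eq:wiener} with
$b_k,V_k$ in place of $\bar b,\bar V$. For each path of $B$, the integrand
is continuous in $k$. By Fatou's lemma, the set
$\{k\in\cK^\infty:I_{p,j}(k,v)>M\}$ is open. It is dense by
Lemma~\ref{lem:dense}, since $L$ is arbitrary. By Baire's theorem, the
intersection over $M=1,2,\dots$ is a dense $G_\delta$ set.
\end{proof}

\subsection{An increasing restoring force}

Oscillation is not needed to reach the threshold~\eqref{eq:threshold}.
Define an even rate $k^\circ\in\cK$ by $k^\circ=\kappa$ on $(-1,1)$ and
\[
yk^\circ(y)=\kappa y+(\kb-\kappa)\,n!\qquad
\text{for }n!\le y<(n+1)!,\quad n\ge1.
\]
The force $yk^\circ(y)$ is the Ornstein--Uhlenbeck force plus a
nondecreasing step function.

\begin{proposition}\label{prop:staircase}
Let $j\ge0$. If $\eta>0$ and $H(p)<\infty$, then $I_{p,j}(k^\circ,v)=\infty$
for all sufficiently large $v$. In particular, if $\kb>(3+2\gamma)\kappa$
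and~\eqref{eq:threshold} holds, the rate $k^\circ$ gives $\E X_T^*=\infty$
for all sufficiently large $T$.
\end{proposition}

\begin{proof}
After the normalization of Section~\ref{sec:reduction}, the steps are at
$z=n!/\sigma$. As $n\to\infty$, the rate tends uniformly to $\kappa$ on
$[z-1,z)$ and to $\kb$ on $[z,z+1]$. For large $n$,
Lemma~\ref{lem:identity} therefore gives $\nu^2y^2-D\ge\nu^2z^2/2$ on
$[z-1,z+1]$. Since $0<\eta<(1+p)(\kb-\kappa)$, the drift $g=\eta y-w$ points
towards $z$ throughout this interval.

Let $v>1$. Consider the event that $S$ stays within $1/2$ of the line
$s+(z-s)t$ for $t\le1$, and then stays in $(z-1,z+1)$ until time $v$. Near
the line, $|g|\le Cz$. By~\eqref{eq:CS}, applied to the truncated drift, and
the Cameron--Martin formula, the first requirement has $\P^g$-probability at
least $e^{-Cz^2}$. After time $1$, the process
$e^{\pi^2t/8}\cos(\pi(S_t-z)/2)$, stopped on leaving $(z-1,z+1)$, is a
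$\P^g$-submartingale. So the second requirement has conditional probability
at least $2^{-1/2}e^{-\pi^2v/8}$.

Restricting~\eqref{eq:tilt} with $\phi=e^{\mu y^2/2}$ to this event gives
\[
\log I_{p,j}(k^\circ,v)\ge\Bigl(\frac{\nu^2}4(v-1)-C\Bigr)z^2-\frac{\pi^2v}8,
\]
with $C$ independent of $v$ and $n$. Take $v>1+4C/\nu^2$ and let
$n\to\infty$.
\end{proof}

We do not claim that $k^\circ$ attains the horizon $\Hh$ itself.

\begin{remark}\label{rem:regular}
Explosion before $H_*$ requires steep increases of the restoring force.
Let $p=1/(1+\gamma)$, $k\in\cK\cap C^1(\R)$ and
$\limsup_{|y|\to\infty}y^{-2}(yk(y))'\le0$. For every $\eps>0$ we then have
$b_k'+V_k-b_k^2\le(\Delta+\eps)y^2+C_\eps$. Also
$\int_0^yb_k\ge\alpha y^2/2$. Formula~\eqref{eq:wiener} bounds $\E Z_v^{-p}$
by a multiple of
$\E^{-\alpha y}\exp\{\frac12(\alpha^2+\Delta+\eps)\int_0^vS_t^2\dd t\}$.
By~\cite[Lemma~5.4]{K}, this is finite for $v$ below the value of $H_*$
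computed with $\Delta+\eps$ in place of $\Delta$. Letting $\eps\downarrow0$
gives finiteness for all $v<H_*$.
\end{remark}

\begin{remark}\label{rem:time}
Theorem~\ref{thm:main} fails for rates depending on time, however narrow
the band. Let $p=1/(1+\gamma)$, $H_*<\infty$ and
\[
F_k(h):=h^2-2\bigl(k+p(k+r)\bigr)h+p(1+p)(k+r)^2.
\]
For a deterministic rate $k_t$, the usual Gaussian calculation gives
$\E Z_v^{-p}=\infty$ if the solution of $\dot h(t)=F_{k_{v-t}}(h(t))$,
$h(0)=0$, explodes before time $v$. For the constant rate $\kappa$, the
explosion time is $\int_0^\infty dh/F_\kappa(h)=H_*$. Since
$F_{\kb}(0)>F_\kappa(0)$, raising the rate to $\kb$ on a short interval
ending at $v$ makes this time strictly smaller. Thus $\E Z_v^{-p}=\infty$
for some such rate and some $v<H_*$.
\end{remark}

\subsection{Positive-power utility}

\begin{corollary}\label{cor:positive}
Let $0<q<1$ and $p=q/(1-q)$. The supremum of $\E X_T^q$ over admissible
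controls is finite for all $k\in\cK$ if $T<H(p)$. It is infinite for a
generic smooth rate if $T>H(p)$. When $r=0$, it is finite for all $k\in\cK$
and all $T$ if and only if
\begin{equation}\label{eq:positive}
1-q\ge\left(\frac{\kb-\kappa}{\kb+\kappa}\right)^2.
\end{equation}
\end{corollary}

\begin{proof}
The supremum equals $x^q(\E\xi_T^{-p})^{1-q}$. The upper bound follows from
$\E[\xi_TX_T]\le x$ and H\"older's inequality. For the lower bound,
replicate the multiple of $\xi_T^{-1-p}\mathbf 1_{\{\xi_T\ge1/n\}}$ that
costs $x$, and let $n\to\infty$. The first two assertions now follow from
Theorem~\ref{thm:moments}.

Let $r=0$. Inequality~\eqref{eq:positive} is equivalent to
$p(\kb-\kappa)^2\le4\kappa\kb$. If $\eta>0$, this means $H(p)=\infty$,
by~\eqref{eq:wide}. If $\eta=0$, then $H(p)=\infty$ because $\Delta<0$, and
the inequality holds because $p(\kb-\kappa)\le2\kappa$.
\end{proof}

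\appendix

\section{Densities of passage times}\label{app:passage}

\begin{proof}[Proof of Lemma~\ref{lem:passage}]
By Brownian scaling, we may take $M=1$ and $L\ge1$. All constants in this
proof are absolute.

Let $\tau_1$ be the time needed to rise by one unit, for any starting point
and any drift bounded by $1$. By~\eqref{eq:CS}, each of the events
$\{\tau_1\le1\}$ and $\{2\le\tau_1\le3\}$ has probability at least $c_1>0$.
Let $\tau_1'$ be an independent copy of $\tau_1$. For $|\zeta|\le1$,
\[
\bigl|\E[e^{i\zeta\tau_1};\tau_1<\infty]\bigr|^2
=\E[\cos\zeta(\tau_1-\tau_1');\ \tau_1,\tau_1'<\infty]
\le1-c_1^2(1-\cos\zeta)\le e^{-2c_2\zeta^2}.
\]
By scaling, the corresponding transform for a rise of $l\le1$ has modulus
at most $e^{-c_2\zeta^2l^4}$, provided $|\zeta|l^2\le1$.

Given $\zeta\ne0$, take $l=\min\{1,|\zeta|^{-1/2}\}$. The passage from $s$
to $s+L$ contains $\lfloor L/l\rfloor\ge L/(2l)$ successive rises of size
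$l$. By the strong Markov property, its duration $\tau$ satisfies
\[
\bigl|\E^g[e^{i\zeta\tau};\tau<\infty]\bigr|
\le\exp\bigl\{-\tfrac12c_2L\min\{\zeta^2,|\zeta|^{1/2}\}\bigr\}.
\]
For $L\ge1$, the integral of the right-hand side over $\zeta\in\R$ is at
most $CL^{-1/2}$. Fourier inversion proves the lemma.
\end{proof}

\end{document}
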